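# INFERENCE WITHOUT SMOOTHING FOR PARTIAL FUNCTIONAL LINEAR AND LOGISTIC REGRESSION WITH GAUSSIAN CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** If the smoothing parameter of a partial functional regression is sent to zero, the fit interpolates a continuous response or perfectly separates a binary one, and the penalized likelihood ratio statistic vanishes. We show that a Wilks theorem survives in this limit. We assume a centered Gaussian curve, penalty eigenvalues asymptotic to a multiple of $v^{2k}$ with $k>1$, no intercept, and $p$ scalar covariates that are linear in the curve up to independent sub-Gaussian noise. Consider the least roughness needed for a perfect fit, without and with the scalar covariates. If these covariates have no effect, the log ratio of the two values, multiplied by the number of binding observations, converges to $2k\chi^2_p$ in both the linear and the logistic model. The resulting test has no smoothing parameter and detects alternatives of order $n^{-1/2}$. Its Pitman efficiency is $1/(2k)$ in the linear model. In the logistic model, the efficiency has an explicit formula, is bounded below by a universal positive constant, and is at least $1/\pi$ when the curve has no effect.

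**Keywords and phrases:** Functional data, interpolation, maximum margin, Pitman efficiency, Wilks phenomenon.

## 1. Introduction

Many studies record a curve and a few scalar covariates for each subject. A basic question is whether the scalar covariates affect the response after adjusting for the curve. Because the coefficient of the curve is infinite dimensional, the adjustment is normally regularized.

Yu, Zhang and Du (2016) regularize by truncating a principal component expansion. Li and Zhu (2020), building on Yuan and Cai (2010) and Shang and Cheng (2015), use a roughness penalty and also cover binary responses. They obtain a $\chi^2_p$ limit for the penalized likelihood ratio test of the scalar coefficients. The limit requires a smoothing parameter $\lambda$ in a prescribed range, extra smoothness of the functional coefficient, and smoothness of the regression of the scalar covariates on the curve.

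We ask what remains of this test when $\lambda$ is sent to zero for the sample at hand. At first sight nothing does. The null and full models both fit perfectly, so the statistic tends to zero. In the logistic model the estimates diverge, because the maximum likelihood estimator does not exist; see Berrendero, Bueno-Larraz and Cuevas (2023).

We find that the evidence about the scalar covariates moves into the roughness of the two perfect fits. Let $\mathcal J(0)$ and $\mathcal J(\hat\gamma)$ be the least roughness needed without and with these covariates, and let $n_0$ count the binding observations in the first fit. Suppose that the curve is centered Gaussian, that the penalty eigenvalues are asymptotic to a multiple of $v^{2k}$ with $k>1$, and that the scalar covariates are linear in the curve up to independent centered sub-Gaussian noise. Then, under the null hypothesis,

$$n_0\log\frac{\mathcal J(0)}{\mathcal J(\hat\gamma)}\xrightarrow{d}2k\,\chi^2_p .$$

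For a binary response, this is a Wilks theorem for the maximum margin, with $n_0$ the number of support vectors. Neither of the two extra smoothness conditions is needed. We also find the exact local power. The efficiency of interpolation tends to zero as $k$ grows, whereas that of perfect separation stays bounded away from zero.

Related inferential results stop short of a perfect fit. Cattaneo, Jansson and Newey (2018) allow a partially linear model to use a fixed fraction, less than one, of the degrees of freedom. Sur, Chen and Candès (2019) derive a rescaled chi-square limit for the logistic likelihood ratio in proportional dimension, in the range where the data are not separable. Bellec (2022) treats coordinates of regularized M-estimators in proportional dimension.

For least squares interpolation, Cheng and Montanari (2024) give the prediction risk in infinite dimension, and Han and Xu (2023) give the distribution in proportional dimension. Shen et al. (2023) study the algebra of an unpenalized block, and Wakayama and Matsui (2023) study prediction with functional data. The factor $2k$ already appears as an inflation of prediction error in Mallinar et al. (2022), so our linear result is close to this literature. The logistic result is our main contribution. Montanari et al. (2019) determine the first-order limit of the maximum margin, whereas $p$ null covariates change the margin by a relative amount of order $1/n$. We know of no earlier limit law for this change.

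The difficulty is that the margin is not twice differentiable, and its curvature depends on a random set of support vectors. We obtain first-order limits from Gordon's inequality, in the manner of Thrampoulidis, Oymak and Hassibi (2015) and Miolane and Montanari (2021). We then show that the support set is stable under small perturbations, which carries these limits down to the scale $n^{-1/2}$. Control of an active set plays a similar role for the Lasso in Celentano, Montanari and Wei (2023).

Section 2 defines the unsmoothed fits. Section 3 gives the limit laws of the scalar estimators, and Section 4 develops the test. Section 5 evaluates the constants for Brownian curves, and Section 6 discusses the limitations. All proofs are in the Supplementary Material that follows.

## 2. Model and Unsmoothed Fits

We observe $n$ independent copies of $(Y,X,Z)$, where $X\in L^2[0,1]$, $Z\in\mathbb R^p$ with $p$ fixed, and

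$$E(Y\mid X,Z)=F\big(Z^\top\gamma_0+\langle X,\beta_0\rangle\big),\qquad \langle X,\beta\rangle=\int_0^1X(t)\beta(t)\,dt. \tag{2.1}$$

The function $\beta_0$ belongs to the Sobolev space $H^m[0,1]$, and the roughness of $\beta$ is $J(\beta)=J(\beta,\beta)$, where $J(\beta_1,\beta_2)=\int_0^1\beta_1^{(m)}\beta_2^{(m)}$. We consider two models, each with a coded response $y$, a loss $L$, a set $\mathcal I(y)$ and a scale $c_\lambda$.

- **Linear model.** The link $F$ is the identity, and the error is $N(0,1)$ and independent of $(X,Z)$. Put $y=Y$, $L(y;a)=(y-a)^2/2$, $\mathcal I(y)=\{y\}$ and $c_\lambda=1$.
- **Logistic model.** Here $Y\in\{0,1\}$ and $F(a)=1/\{1+\exp(-a)\}$. Put $y=2Y-1$, $L(y;a)=\log\{1+\exp(-ya)\}$, $\mathcal I(y)=\{a:ya\ge1\}$ and $c_\lambda=\log(1/\lambda)$.

The estimator $(\hat\gamma_{n,\lambda},\hat\beta_{n,\lambda})$ of Li and Zhu (2020) minimizes

$$\frac1n\sum_{i=1}^nL\big(y_i;Z_i^\top\gamma+\langle X_i,\beta\rangle\big)+\frac\lambda2J(\beta). \tag{2.2}$$

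Let $D_1(\lambda)$ be the infimum of (2.2), and let $D_0(\lambda)$ be the infimum subject to $\gamma=0$. Their statistic for the scalar coefficients is $T_P=2n\{D_0(\lambda)-D_1(\lambda)\}$.

Suppose that $X_1,\dots,X_n$ are linearly independent, which holds almost surely under the assumptions below. Every vector of fitted values is then attainable. Define the positive semidefinite matrix $Q$ and the convex function $\mathcal J$ by

$$f^\top Qf=\min\{J(\beta):\langle X_i,\beta\rangle=f_i\text{ for all }i\}, \tag{2.3}$$

$$\mathcal J(\gamma)=\min\{J(\beta):Z_i^\top\gamma+\langle X_i,\beta\rangle\in\mathcal I(y_i)\text{ for all }i\}. \tag{2.4}$$

The *unsmoothed estimator* $\hat\gamma$ is any measurable minimizer of $\mathcal J$. By (2.3), it solves a finite convex quadratic program that is bounded below, so it exists. In the logistic model, $\mathcal J(0)^{-1/2}$ and $\mathcal J(\hat\gamma)^{-1/2}$ are the maximum margins without and with $Z$.

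**Proposition 1.** *Fix a sample with linearly independent curves. As $\lambda\downarrow0$,*

$$\frac{2D_0(\lambda)}{\lambda c_\lambda^2}\to\mathcal J(0),\qquad\frac{2D_1(\lambda)}{\lambda c_\lambda^2}\to\mathcal J(\hat\gamma),$$

*and every accumulation point of $\hat\gamma_{n,\lambda}/c_\lambda$ minimizes $\mathcal J$.*

This is a version of the margin limit of Rosset, Zhu and Hastie (2003). It shows that $T_P\to0$, while $D_0(\lambda)/D_1(\lambda)\to\mathcal J(0)/\mathcal J(\hat\gamma)$ whenever $\mathcal J(\hat\gamma)>0$.

## 3. Theoretical Results

We now let $n\to\infty$, with $\beta_0$ and the law of $(X,Z)$ fixed. Write $V(\beta_1,\beta_2)=E\langle X,\beta_1\rangle\langle X,\beta_2\rangle$.

**Assumption 1.** *The curve $X$ is a centered Gaussian element of $L^2[0,1]$.*

**Assumption 2.** *There are functions $\varphi_v$ with $V(\varphi_u,\varphi_v)=\delta_{uv}$ and $J(\varphi_u,\varphi_v)=\rho_v\delta_{uv}$, such that $H^m[0,1]$ consists of the convergent series $\sum_vb_v\varphi_v$ with $\sum_v(1+\rho_v)b_v^2<\infty$. The sequence $\rho_v$ is nondecreasing, and $\rho_v/v^{2k}$ has a positive finite limit for some $k>1$.*

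The scores $\xi_v=\langle X,\varphi_v\rangle$ are then independent standard normal variables. Assumption 2 is the usual simultaneous diagonalization (Yuan and Cai (2010)), with an exact growth rate for the eigenvalues.

**Assumption 3.** *We have $Z=\sum_vg_v\xi_v+\eta$, where $g_v\in\mathbb R^p$ and $\sum_v\|g_v\|^2<\infty$. The vector $\eta$ is centered, sub-Gaussian and independent of $X$, with positive definite covariance $\Sigma$.*

Assumption 3 holds whenever $(X,Z)$ is jointly centered Gaussian and $\operatorname{Var}(Z\mid X)$ is nonsingular. It places no decay rate on $g_v$, in contrast to condition (3.10) of Li and Zhu (2020). On the other hand, they do not require a Gaussian curve or an independent $\eta$.

Put $A=\langle X,\beta_0\rangle$. In the linear model, and in the logistic model with $\gamma_0=0$, the efficient information for $\gamma$ is $\Omega_1=E\{F'(A)\}\Sigma$.

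**Theorem 1.** *In the linear model under Assumptions 1–3, for every $\gamma_0$,*

$$\sqrt n(\hat\gamma-\gamma_0)\xrightarrow{d}N(0,\,2k\,\Omega_1^{-1}).$$

The logistic limit involves a scalar equation. Let $y\in\{-1,1\}$ satisfy $P(y=1\mid A)=F(A)$, and let $G\sim N(0,1)$ be independent of $(y,A)$. Define

$$R_t=(t-\mu_tyA+G)_+,\qquad\mu_t\in\arg\min_\mu E(t-\mu yA+G)_+^2 .$$

**Lemma 1.** *The equation $2k\,t\,ER_t=ER_t^2$ has a unique positive root $t_*$.*

Write $R=R_{t_*}$ and $q=P(R>0)$. These depend only on $k$ and $\operatorname{Var}(A)$. Let $n_0$ be the number of indices with $\langle X_i,\beta\rangle=y_i$, where $\beta$ solves (2.4) at $\gamma=0$. In the linear model, $n_0=n$.

**Theorem 2.** *In the logistic model under Assumptions 1–3, with $\gamma_0=0$, we have $n_0/n\to q$ in probability, and*

$$\sqrt n\,\hat\gamma\xrightarrow{d}N\Big(0,\ \frac{2k}{(2k-1)\,q\,t_*^2}\,\Sigma^{-1}\Big).$$

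## 4. Hypothesis Testing

For $H_0:\gamma_0=0$, Proposition 1 suggests the statistic

$$T_0=n_0\log\frac{\mathcal J(0)}{\mathcal J(\hat\gamma)}=n_0\lim_{\lambda\downarrow0}\log\frac{D_0(\lambda)}{D_1(\lambda)}. \tag{4.1}$$

In the settings below, $\mathcal J(\hat\gamma)>0$ with probability tending to one.

**Theorem 3.** *Suppose that Assumptions 1–3 hold. Under $H_0$, in both models,*

$$T_0\xrightarrow{d}2k\,\chi_p^2 .$$

The limit is free of $\beta_0$, $\Sigma$ and $(g_v)$. The factor $n_0$ is what removes the dependence on $\beta_0$: with $n$ in its place, the logistic limit would be $(2k/q)\chi^2_p$. In the linear model, $T_0$ is invariant to rescaling $Y$, so the error variance need not be known.

**Theorem 4.** *Suppose that Assumptions 1–3 hold and $\gamma_0=h/\sqrt n$ for a fixed $h$. Then $T_0/(2k)$ converges to a noncentral $\chi^2_p$ law with noncentrality $e\,h^\top\Omega_1h$.*

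*(a) In the linear model, $e=1/(2k)$.*

*(b) In the logistic model,*

$$e=\frac{[E\{R\,F(-yA)\}]^2}{E(R^2)\,E\{F'(A)\}}. \tag{4.2}$$

*There is a universal constant $e_0>0$ such that $e\ge e_0$ for all $k>1$ and all $\beta_0$. If $\beta_0=0$, then $e\ge1/\pi$, and $e\to1/\pi$ as $k\to\infty$.*

An efficient test has noncentrality $h^\top\Omega_1h$, so $e$ is the Pitman efficiency. To use the test we need $2k$, which can be estimated from the curves alone by

$$\hat\kappa=\frac{n\operatorname{tr}(Q^2)}{(\operatorname{tr}Q)^2}.$$

**Corollary 1.** *Under Assumptions 1–3, $\hat\kappa\to2k$ in probability. In both models, the test that rejects when $T_0/\hat\kappa$ exceeds the upper $\alpha$ quantile of $\chi_p^2$ has asymptotic level $\alpha$ and the local power given by Theorem 4.*

## 5. Application to Brownian Curves

Let $X$ be Brownian motion, and put $B(t)=\int_t^1\beta$. Then $V(\beta,\beta)=\int B^2$ and $J(\beta)=\int\{B^{(m+1)}\}^2$. The eigenvalues therefore have the classical Sobolev asymptotics $\rho_v\sim(\pi v)^{2m+2}$, and $k=m+1$. With the usual second-derivative penalty, the null limit of $T_0$ is $6\chi_p^2$.

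Let $\phi$ and $\Phi$ be the standard normal density and distribution function. When $\beta_0=0$, the logistic constants satisfy

$$t_*\Big\{t_*+\frac{\phi(t_*)}{\Phi(t_*)}\Big\}=\frac1{2k-1},\qquad q=\Phi(t_*),\qquad e=\Big(1-\frac1{2k}\Big)\frac{\{t_*\Phi(t_*)+\phi(t_*)\}^2}{\Phi(t_*)}.$$

Table 1 evaluates these formulas. It does not report a simulation.

*Table 1. Limiting constants for Brownian curves. The logistic columns are for $\beta_0=0$.*

| $m$ | $2k$ | Linear $e$ | Logistic $q$ | Logistic $e$ |
|---|---|---|---|---|
| 1 | 4 | 0.250 | 0.638 | 0.424 |
| 2 | 6 | 0.167 | 0.589 | 0.385 |
| 3 | 8 | 0.125 | 0.566 | 0.367 |
| $\to\infty$ | $\infty$ | 0 | 0.500 | 0.318 |

## 6. Discussion

Under Assumptions 1–3, a valid root-$n$ test of the scalar coefficients needs no smoothing, and omitting it costs a constant factor in efficiency. The null law is also insensitive to the link. The proofs of Theorems 2 and 3 use the logistic form only through $0<F<1$ and the Kullback–Leibler bound in Section S1, so they apply to probit data as well.

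The results have clear limits. The proofs use Gaussian curves throughout, and we have not treated an intercept or a conditional variance of $Z$ that depends on $X$. In the logistic model we cover the null hypothesis and local alternatives. We do not claim that $\hat\gamma$ estimates a fixed nonzero $\gamma_0$ there.

## Supplementary Material

Constants $c,C>0$ may change from line to line. "With high probability" means with probability tending to one. We write $\vartheta=1-1/(2k)$.

### S1. Preliminaries

**Proof of Proposition 1.** Insert into (2.2) the multiple by $c_\lambda$ of an optimal pair $(\gamma,\beta)$ in (2.4). The average loss is zero in the linear model, and at most $\lambda=o(\lambda c_\lambda^2)$ in the logistic model. This gives both upper bounds.

Conversely, suppose that (2.2) is $O(\lambda c_\lambda^2)$ at $(\gamma,\beta)$. Each loss is then $O(\lambda c_\lambda^2)$, so each linear predictor, divided by $c_\lambda$, is within $o(1)$ of $\mathcal I(y_i)$. By (2.3), the discrepancy can be removed by adding to $\beta/c_\lambda$ a function of roughness $o(1)$. Hence $\mathcal J(\gamma/c_\lambda)\le J(\beta)/c_\lambda^2+o(1)$. This gives the lower bounds and, because $\mathcal J$ is continuous, the last claim. ∎

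**Proof of Lemma 1.** If $A\equiv0$, take $\mu_t=0$. Otherwise $yA$ takes both signs, so the criterion defining $\mu_t$ is strictly convex and coercive. Put $H(t)=(ER_t^2)^{1/2}$. As an attained partial minimum of a differentiable convex function, $H$ is convex and continuously differentiable, with $H'=ER_t/H>0$. The equation reads

$$\{tH'(t)-H(t)\}+\vartheta H(t)=0 .$$

On $[0,\infty)$, the first term is nondecreasing by convexity, and the second increases strictly to infinity. At $t=0$ the sum is $-H(0)/(2k)<0$. ∎

**Reductions.** Let $N=\lceil n^{1/(2k)}\rceil$, so that $N=o(\sqrt n)$. Replace $\beta_0$ by the first $N$ terms of its expansion, rescaled to preserve $V(\beta_0,\beta_0)$. Because $J(\beta_0)<\infty$, the squared $V$-norm of the change is $o(N^{-2k})=o(1/n)$. The Kullback–Leibler divergence for one response is at most half the squared change in its linear predictor. Thus the law of the sample changes by $o(1)$ in total variation, whatever $\gamma_0$ is.

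We work in this modified model, and take $\gamma_0=0$ unless stated otherwise. The law of $(A_i,Y_i)$ then does not depend on $n$. The vectors $\boldsymbol\xi_v=(\xi_{1v},\dots,\xi_{nv})^\top$ with $v>N$ are independent of the responses and of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$.

We also replace $J$ by

$$J_n(b)=\sum_v\omega_vb_v^2,\qquad\omega_v=n\rho_v/\rho_n,$$

and rescale $Q$ and $\mathcal J$ accordingly. This changes none of $\hat\gamma$, $n_0$, $T_0$ and $\hat\kappa$. Note that $J_n(\beta_0)\to0$. Write $\|f\|_Q^2=f^\top Qf$.

**Lemma S1.** *Fix $c_0\in(0,1)$. The following hold with high probability.*

*(a) The matrices $(\boldsymbol\xi_v)_{v\le2n}$ and $(\boldsymbol\xi_v)_{2n<v\le4n}$ have smallest singular values at least $c\sqrt n$. On this event $\|Q\|\le C$, and the same bound holds after deleting any one basis function.*

*(b) For every $T\subset\{1,\dots,n\}$ with $|T|\ge c_0n$, the matrix $(\xi_{iv})_{i\in T,v\le N}$ has smallest singular value at least $c\sqrt n$, and*

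$$\|f\|^2\le C(\|f_T\|^2+\|f\|_Q^2)\quad\text{for all }f\in\mathbb R^n. \tag{S.1}$$

*Proof.* We use two facts about a standard Gaussian $a\times b$ matrix $M$ (Halko, Martinsson and Tropp (2011), Propositions A.3 and 10.1):

$$P\{s_{\min}(M)\le x\}\le\Big(\frac{3\sqrt a\,x}{a-b+1}\Big)^{a-b+1}\ \ (a\ge b\ge2),\qquad E\|MD\|\le\sqrt a\,\|D\|+\|D\|_F .$$

The first gives the singular values in (a). Either block then interpolates $f$ with coefficients of squared norm at most $C\|f\|^2/n$, and $\omega_v\le Cn$ for $v\le4n$. This proves (a).

For (b), take $a=\lceil c_0n\rceil$ and $\ell=\lfloor a/2\rfloor\ge N$. For small $\delta$, a given set of $a$ rows of $(\boldsymbol\xi_v)_{v\le\ell}$ has smallest singular value below $\delta\sqrt a$ with probability at most $(6\delta)^{a/2}\le4^{-n}$. A union bound covers all such sets, which proves the first claim.

Next, $\max_{v>\ell}\omega_v^{-1}\le C/n$ and $\sum_{v>\ell}\omega_v^{-1}\le C$. By the second fact and Gaussian concentration, with high probability $(\omega_v^{-1/2}\boldsymbol\xi_v)_{v>\ell}$ has norm at most $C$, and $(\boldsymbol\xi_v)_{v\le\ell}$ has norm at most $3\sqrt n$. Split a least rough interpolant of $f$ at index $\ell$, and write $f=f'+f''$ accordingly. Then $\|f''\|\le C\|f\|_Q$ and $\|f'\|\le C\|f'_T\|\le C(\|f_T\|+\|f''\|)$. ∎

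**The quadratic program.** For an offset $w\in\mathbb R^n$, let

$$\Psi(w)=\min\{\tfrac12\|f\|_Q^2:f_i+w_i\in\mathcal I(y_i)\text{ for all }i\}.$$

Thus $\mathcal J(\gamma)=2\Psi(\mathbf Z\gamma)$, where $\mathbf Z$ has rows $Z_i^\top$. Let $f(w)$ be a minimizer, and call $r(w)=Qf(w)$ the multiplier.

Put $\mathcal C=\mathbb R^n$ in the linear model, and $\mathcal C=\{r:y_ir_i\ge0\text{ for all }i\}$ in the logistic model. If $r\in\mathcal C$ and $a\in\mathcal I(y_i)$, then $r_ia\ge r_iy_i$. The optimality conditions are $r(w)\in\mathcal C$ and $r_i(w)\{f_i(w)+w_i-y_i\}=0$ for all $i$. Since $f=y-w$ is feasible, they give

$$2\Psi(w)=r(w)^\top(y-w)\le\|Q\|\,\|y-w\|^2,\qquad\|r(w)\|\le\|Q\|\,\|y-w\|. \tag{S.2}$$

The convex conjugate of $\frac12\|f\|_Q^2$ is $\frac12\sum_v(\boldsymbol\xi_v^\top r)^2/\omega_v$, with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. Hence

$$\Psi(w)=\max_{r\in\mathcal C}\Big\{r^\top(y-w)-\frac12\sum_v\frac{(\boldsymbol\xi_v^\top r)^2}{\omega_v}\Big\}, \tag{S.3}$$

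and the maximum is attained at $r(w)$.

For two offsets, the optimality conditions also give

$$\{r_i(w)-r_i(w')\}\{f_i(w)+w_i-f_i(w')-w_i'\}\le0\quad\text{for each }i. \tag{S.4}$$

Summing over $i$ and using the Cauchy–Schwarz inequality,

$$\|f(w)-f(w')\|_Q\le\|w-w'\|_Q,\qquad\|r(w)-r(w')\|\le\|Q\|\,\|w-w'\|. \tag{S.5}$$

In particular, $r(w)$ is unique. Finally, (S.3) and the feasibility of $f(w)-w'$ at the offset $w+w'$ yield

$$0\le\Psi(w+w')-\Psi(w)+r(w)^\top w'\le\tfrac12\|w'\|_Q^2, \tag{S.6}$$

so that $\nabla\Psi=-r$.

### S2. The limit of the multipliers

Let $G$ and $\zeta$ be independent standard normal variables, independent of $(A,Y)$, and put $W=(A,Y,\zeta)$. For $\mu\in\mathbb R$, $\sigma>0$ and $s\ge0$, define

$$u=\mu A+\sigma G+s\zeta,\qquad d=\operatorname{proj}_{\mathcal I(y)}(u)-u,\qquad q=P(d\ne0),\qquad\Delta=Ed^2 .$$

Call $(\mu,\sigma,s)$ *admissible* if

$$E(dA)=0,\qquad q\sigma^2=\vartheta\Delta .$$

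We have $d(y-u)=d^2$. With Gaussian integration by parts, an admissible triple therefore satisfies

$$E(dG)=-\sigma q,\qquad E(d\zeta)=-sq,\qquad E\{d(y-s\zeta)\}=\Delta-\sigma^2q=\frac{\Delta}{2k}. \tag{S.7}$$

In the linear model, $(1,\sqrt{2k-1},0)$ is admissible, with $d=Y-A-\sigma G$, $q=1$ and $\Delta=2k$.

In the logistic model, put $q_t=P(R_t>0)$. Since $E(R_tyA)=0$ and $E(R_tG)=q_t$, we have $ER_t^2=tER_t+q_t$. In particular, $q_t=H^2-tHH'$ is continuous. For $0<t\le t_*$, set

$$\mu=\frac{\mu_t}t,\qquad\sigma^2=\frac{\vartheta ER_t^2}{q_tt^2},\qquad s_t^2=\frac1{t^2}-\sigma^2=\frac{ER_t^2/(2k)-tER_t}{q_tt^2}. \tag{S.8}$$

By the proof of Lemma 1, $s_t>0$ for $t<t_*$, and $s_t\to s_{t_*}=0$ as $t\uparrow t_*$. Jointly with $(A,y)$, the variable $d$ has the law of $yR_t/t$, so these triples are admissible. At $t=t_*$, the value of $q$ is that of Section 3, and $\Delta=q/(\vartheta t_*^2)$.

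The function $\mathrm{df}(\nu)=\int_0^\infty\nu/(x^{2k}+\nu)\,dx$ is a constant multiple of $\nu^{1/(2k)}$. Given an admissible triple, define $\nu$, $\tau$ and $\psi$ by

$$\mathrm{df}(\nu)=q,\qquad\tau=\frac q\nu,\qquad\psi=\frac\Delta{4k\tau}.$$

**Lemma S2.** *Fix an admissible triple. Let $\zeta\sim N(0,I_n)$ be independent of the data, and put $\hat r=r(s\zeta)$. Then, in probability,*

$$\frac{\Psi(s\zeta)}n\to\psi,\qquad\frac{\|\hat r\|^2}n\to\frac\Delta{\tau^2},\qquad\frac1n\sum_i\chi(\hat r_i,W_i)\to E\chi(d/\tau,W).$$

*Here $\chi$ is any function with $E|\chi(0,W)|<\infty$ that is Lipschitz in its first argument, with a Lipschitz constant that is square integrable in $W$.*

*Proof.* Let $\Xi=(\boldsymbol\xi_v)_{v>N}$ and $\bar y=y-s\zeta$. Let $G\in\mathbb R^n$ and $G'=(G_v')_{v>N}$ have new independent standard normal entries. In this proof, $u$ and $d$ also denote the vectors formed from the pairs $(W_i,G_i)$. For a large constant $B$, let $\mathcal B=\{(b_v)_{v>N}:J_n(b)\le Bn\}$.

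We use Gordon's inequality in the form of Thrampoulidis, Oymak and Hassibi (2015, Theorem 3). For compact index sets and a continuous function $\Lambda$, with no convexity assumption,

$$P\Big[\min_b\max_r\{\Lambda(b,r)-r^\top\Xi b\}<x\Big]\le2P\Big[\min_b\max_r\{\Lambda(b,r)-\|b\|G^\top r-\|r\|G'^\top b\}\le x\Big].$$

We call the problem on the right the auxiliary problem. Changing signs gives the same comparison for the upper tail of $\max_r\min_b$. We apply both versions conditionally on $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$, the responses and $\zeta$. They extend to $b\in\mathcal B$ by a passage to the limit. Indeed, $\sum_{v>N}1/\omega_v<\infty$, so truncating $b$ far out does not increase $J_n(b)$ and changes the other terms below uniformly little.

For $\nu'>0$, put $a_v(\nu')=n\nu'/(\omega_v+n\nu')$. In probability,

$$\frac1n\sum_{v>N}a_v(\nu')G_v'^2\to\mathrm{df}(\nu'),\qquad\frac1n\sum_{v>N}a_v(\nu')^2G_v'^2\to\vartheta\,\mathrm{df}(\nu'). \tag{S.9}$$

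To see this, note that the variances are $O(1/n)$ and that the means converge to integrals by dominated convergence. The second integral equals $\mathrm{df}(\nu')-\nu'\,\mathrm{df}'(\nu')=\vartheta\,\mathrm{df}(\nu')$.

*Step 1: a lower bound.* Let $\mathcal C_0$ consist of those $r\in\mathcal C$ with $\|r\|\le B\sqrt n$ that are orthogonal to $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$. Let $\hat b$ collect the coefficients with $v>N$ of an optimal function. By (S.2), $\hat b\in\mathcal B$ with high probability. Also, $r^\top\Xi\hat b=r^\top f(s\zeta)\ge r^\top\bar y$ for $r\in\mathcal C_0$. Hence

$$\Psi(s\zeta)\ge\min_{b\in\mathcal B}\max_{r\in\mathcal C_0}\{\tfrac12J_n(b)+r^\top\bar y-r^\top\Xi b\}.$$

We construct a point of $\mathcal C_0$ close to $d/\tau$. For $v\le N$, the score $\xi_v$ is a multiple of $A$ plus a centered variable independent of $(W,G)$. Thus $E(d\xi_v)=0$. Writing $x_i=(\xi_{iv})_{v\le N}$, we get $\|\sum_ix_id_i\|=O_p(\sqrt{nN})$.

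Choose $c_0,c_1>0$ such that $T=\{i:|d_i|\ge c_1\}$ has at least $c_0n$ elements with high probability. Set

$$\tau r_i^\circ=d_i-1\{i\in T\}\,x_i^\top\Big(\sum_{j\in T}x_jx_j^\top\Big)^{-1}\sum_{j=1}^nx_jd_j .$$

Then $\sum_ix_ir_i^\circ=0$. By Lemma S1(b) and $\max_i\|x_i\|=O_p(\sqrt N)$, the correction is $O_p(N/\sqrt n)=o_p(1)$ uniformly in $i$. With high probability it changes no sign, so $r^\circ\in\mathcal C_0$. By (S.7),

$$\frac{r^{\circ\top}\bar y}n\to2\psi,\qquad-\frac{G^\top r^\circ}n\to\sigma\nu,\qquad\frac{\|r^\circ\|^2}n\to\frac\Delta{\tau^2}.$$

Fix $\nu'<\nu$, and put $z_v=\|r^\circ\|a_v(\nu')G_v'$. By (S.9),

$$\frac{\|z\|^2}{n^2}\to\frac{\Delta\vartheta\,\mathrm{df}(\nu')}{\tau^2}<\frac{\Delta\vartheta q}{\tau^2}=(\sigma\nu)^2 .$$

With high probability, therefore, $-\|b\|G^\top r^\circ\ge z^\top b$ for every $b$. Taking $r=r^\circ$ and minimizing over $b$, the auxiliary value is at least

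$$r^{\circ\top}\bar y-\frac12\sum_{v>N}\frac{(\|r^\circ\|G_v'-z_v)^2}{\omega_v}=n\Big\{2\psi-\frac{\Delta\,\mathrm{df}(\nu')}{4k\tau^2\nu'}+o_p(1)\Big\}.$$

Here we used $(1-a_v)^2/\omega_v=(a_v-a_v^2)/(n\nu')$. Letting $\nu'\uparrow\nu$ and applying Gordon's inequality gives $\Psi(s\zeta)\ge n\psi-o_p(n)$. With (S.2), this also gives $B^{-1}\le\|\hat r\|/\sqrt n\le B$ with high probability.

*Step 2: an upper bound and the direction of $\hat r$.* Put $\varrho=\sqrt{n\Delta}/\tau$. For $\delta\ge0$, let $\mathcal D_\delta$ be the compact set of $r\in\mathcal C$ such that $B^{-1}\le\|r\|/\sqrt n\le B$ and

$$\Big|\frac1n\sum_i\chi\Big(\frac{\varrho r_i}{\|r\|},W_i\Big)-E\chi(d/\tau,W)\Big|\ge\delta .$$

In (S.3), bound the conjugate from below by testing it on $\mu\beta_0+\sum_{v>N}b_v\varphi_v$. If $\hat r\in\mathcal D_\delta$, this gives

$$\Psi(s\zeta)\le\max_{r\in\mathcal D_\delta}\min_{b\in\mathcal B}\{\tfrac12J_n(b)+r^\top(\bar y-\mu A)-r^\top\Xi b\}+o(1).$$

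In the auxiliary problem, choose $b_v^*=\varrho G_v'/(\omega_v+n\nu)$. By (S.9),

$$\|b^*\|^2\to\frac{\vartheta\Delta}q=\sigma^2,\qquad\frac{G'^\top b^*}{\sqrt n}\to\sqrt\Delta,\qquad\frac{J_n(b^*)}n\to2\psi .$$

Moreover, $\|d\|^2/n\to\Delta$, and $r^\top(y-u)\le r^\top d$ for $r\in\mathcal C$. Uniformly on $\mathcal D_\delta$, the auxiliary objective at $b^*$ is thus at most

$$n\psi+r^\top d-\|r\|\|d\|+o_p(n)=n\psi-\frac{\|r\|\|d\|}2\Big\|\frac r{\|r\|}-\frac d{\|d\|}\Big\|^2+o_p(n).$$

Taking $\delta=0$ and using Step 1 proves $\Psi(s\zeta)/n\to\psi$.

Now let $\delta>0$. By the law of large numbers, $n^{-1}\sum_i\chi(\varrho d_i/\|d\|,W_i)\to E\chi(d/\tau,W)$. With high probability, the Lipschitz property then keeps $r/\|r\|$ at distance at least $c\delta$ from $d/\|d\|$ throughout $\mathcal D_\delta$. The auxiliary value is then at most $n(\psi-c\delta^2)$. By Gordon's inequality and Step 1, $P(\hat r\in\mathcal D_\delta)\to0$.

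This proves the third claim for $\varrho\hat r/\|\hat r\|$ in place of $\hat r$. Apply it with $\chi(x,W)=x(y-s\zeta)$. By (S.2) and (S.7), $(\varrho/\|\hat r\|)\,2\Psi(s\zeta)/n\to2\psi$. Hence $\|\hat r\|/\varrho\to1$, and the remaining claims follow. ∎

From now on, $d,q,\Delta,\nu,\tau,\psi$ refer to the admissible triple with $s=0$ given above, and $f=f(0)$, $r=r(0)$.

### S3. Stability of the support set

In the logistic model, let $S(w)=\{i:r_i(w)\ne0\}$ and $S=S(0)$.

**Lemma S3.** *In the logistic model, $n_0/n\to q$ in probability. For every sequence $\delta_n\to0$,*

$$\sup_{\|w\|\le\delta_n\sqrt n}|S(w)\,\triangle\,S|=o_p(n).$$

*Proof.* We may assume $\delta_n\sqrt n\ge1$. By Lemma S2, there are $c_0,c_1>0$ such that, with high probability, at least $2c_0n$ indices have $|r_i|\ge c_1$. Let $\mathcal G$ be the intersection of this event with those of Lemma S1.

On $\mathcal G$, for large $n$ and $\|w\|\le\delta_n\sqrt n$, (S.5) gives $|S\cap S(w)|\ge c_0n+1$. On $S\cap S(w)$ we have $f(w)-f=-w$. Hence (S.1) and (S.5) give

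$$\|f(w)-f\|\le C\|w\|. \tag{S.10}$$

For small fixed $\delta>0$, consider the nearly degenerate indices

$$\mathcal N_\delta=\{i:|r_i|\le\delta,\ y_if_i\le1+\delta\}.$$

We claim that

$$E(|\mathcal N_\delta|\,1_{\mathcal G})\le C\delta n. \tag{S.11}$$

Suppose that $\mathcal G$ holds and $i\in\mathcal N_\delta$. Take the offset $w$ whose $i$th coordinate is $y_i$ and whose other coordinates are zero. This relaxes constraint $i$ to $y_if_i\ge0$. Write $f'=f(w)$ and $r'=r(w)$.

We have $r_i'f_i'=0$ and $r_i'f_i\ge0$. Using (S.4) for the other coordinates,

$$\|f-f'\|_Q^2\le(r_i-r_i')(f_i-f_i')\le\delta|f_i-f_i'| .$$

The vectors $f$ and $f'$ agree on $(S\cap S(w))\setminus\{i\}$. By (S.1), $|f_i-f_i'|^2\le C\delta|f_i-f_i'|$, and so $|y_if_i'-1|\le C\delta$. For small $\delta$ the relaxed constraint is slack, so $f'$ solves the program with constraint $i$ deleted. Any other solution of that program has the same multiplier and agrees with $f'$ on $S(w)$. By (S.1), it equals $f'$.

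It follows that $f_i'=\langle X_i,\hat\beta^{(-i)}\rangle$, where $\hat\beta^{(-i)}$ is a least rough separator computed from the other $n-1$ observations. Given those observations, $\langle X_i,\hat\beta^{(-i)}\rangle$ is centered normal, possibly degenerate. A centered normal density is at most $1/2$ outside $[-1/2,1/2]$, whatever its variance. This variable is therefore within $C\delta$ of $\{-1,1\}$ with probability $O(\delta)$. Summing over $i$ proves (S.11).

If $i\in S(w)\triangle S$ and $i\notin\mathcal N_\delta$, then $|r_i(w)-r_i|>\delta$ or $|f_i(w)+w_i-f_i|>\delta$. By (S.5) and (S.10), on $\mathcal G$,

$$|S(w)\,\triangle\,S|\le|\mathcal N_\delta|+C\delta_n^2n/\delta^2 .$$

Also,

$$0\le n_0-\sum_i\min(|r_i|/\delta,1)\le|\mathcal N_\delta| .$$

Apply (S.11) and Lemma S2, let $n\to\infty$, and then let $\delta\downarrow0$. ∎

### S4. Quadratic expansions

**Lemma S4.** *Let $\zeta\in\mathbb R^n$ be independent of the curves and responses, with independent entries from a fixed sub-Gaussian law of mean zero and variance one. In both models, for fixed $x\ge0$,*

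$$\Psi(x\zeta/\sqrt n)-\Psi(0)=-x\,\frac{\zeta^\top r}{\sqrt n}+\frac{\nu x^2}2+o_p(1).$$

*Moreover, $\hat\kappa\to2k$ in probability.*

*Proof.* For a fixed matrix $M$ with $\|M\|\le C$ and for $\delta>0$, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) gives

$$P(|\zeta^\top M\zeta-\operatorname{tr}M|>\delta n)\le2\exp(-c_\delta n). \tag{S.12}$$

Apply Lemma S2 to the linear model with $\beta_0=0$, where $y$ is standard normal and independent of $Q$. It gives $y^\top Qy/n\to\nu$ and $y^\top Q^2y/n\to2k\nu^2$, with the value of $\nu$ for that model. By (S.12), $\operatorname{tr}Q/n\to\nu$ and $\operatorname{tr}(Q^2)/n\to2k\nu^2$. Since $Q$ depends only on the curves, $\hat\kappa\to2k$ in every case. In the linear model, $\Psi(w)=\frac12\|y-w\|_Q^2$, so the expansion follows as well.

Now consider the logistic model. For $T\subset\{1,\dots,n\}$, define $Q_T$ as in (2.3), imposing only the constraints $i\in T$. Then $0\preceq Q_T\preceq Q_{T\cup\{i\}}\preceq Q$. The two middle forms agree on a hyperplane, so their difference has rank at most one. Hence

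$$|\operatorname{tr}Q_T-\operatorname{tr}Q_S|\le\|Q\|\,|T\,\triangle\,S| .$$

The optimality conditions give $r(w)=Q_{S(w)}(y-w)$. Thus the Lipschitz function $s\mapsto r(s\zeta)$ agrees at each point with one of finitely many affine functions, and its derivative is $-Q_{S(s\zeta)}\zeta$ almost everywhere.

There are $\exp\{o(n)\}$ sets within distance $o(n)$ of $S$. Apply (S.12) to all of them, conditionally on the curves and responses, and use Lemma S3. For every sequence $s_n\to0$, we obtain

$$\zeta^\top\{r(s\zeta)-r\}=-s\{\operatorname{tr}Q_S+o_p(n)\},\quad\text{uniformly in }0\le s\le s_n. \tag{S.13}$$

To identify the trace, take $\zeta$ Gaussian and use the triples (S.8). For fixed $t<t_*$, Lemma S2, (S.7) and $\zeta^\top r=O_p(\sqrt n)$ give

$$\frac{\zeta^\top\{r(s_t\zeta)-r\}}{ns_t}\to-\nu_t,\qquad\text{where }\mathrm{df}(\nu_t)=q_t .$$

As $t\uparrow t_*$, we have $s_t\to0$ and $\nu_t\to\nu$. Let $t=t_n\uparrow t_*$ so slowly that the left side tends to $-\nu$ in probability. Comparison with (S.13) gives $\operatorname{tr}Q_S/n\to\nu$.

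Returning to general $\zeta$, integrate (S.13) over $0\le s\le x/\sqrt n$ and use $\nabla\Psi=-r$. ∎

**Lemma S5.** *Let $U_n=n^{-1/2}\sum_ir_i\eta_i$. For fixed $h\in\mathbb R^p$,*

$$\Psi(\mathbf Zh/\sqrt n)-\Psi(0)=-h^\top U_n+\frac\nu2h^\top\Sigma h+o_p(1).$$

*Proof.* Write $\mathbf Zh/\sqrt n=w+w'+w''$, where $w_i=\eta_i^\top h/\sqrt n$ and

$$w'=n^{-1/2}\sum_{v\le N}(g_v^\top h)\boldsymbol\xi_v,\qquad w''=n^{-1/2}\sum_{v>N}(g_v^\top h)\boldsymbol\xi_v .$$

Lemma S4 gives the required expansion for $\Psi(w)$. With $\bar w=w'+w''$, (S.5) and (S.6) give

$$|\Psi(w+\bar w)-\Psi(w)|\le|r^\top\bar w|+\|w\|_Q\|\bar w\|_Q+\tfrac12\|\bar w\|_Q^2 .$$

Here $\|w\|_Q=O_p(1)$. Since $k>1$, we have $\|w'\|_Q^2\le C\omega_N/n=O(n^{1-2k})=o(1/n)$. Hence $|r^\top w'|\le\|f\|_Q\|w'\|_Q=o_p(1)$. Also, $E\|w''\|^2=\sum_{v>N}(g_v^\top h)^2\to0$, so $\|w''\|_Q=o_p(1)$. It remains to show that $r^\top w''=o_p(1)$.

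Let $\mathcal E$ be the event in Lemma S1(a), intersected with $\{\|y\|^2\le Cn\}$. For $v>N$, let $r^{(v)}$ be the multiplier obtained after deleting $\varphi_v$. It is independent of $\boldsymbol\xi_v$. By (S.2), both $r$ and $r^{(v)}$ have norm at most $C\sqrt n$ on $\mathcal E$.

The vectors $r$ and $r^{(v)}$ maximize (S.3) with and without its $v$th term. Adding the two optimality inequalities gives $(\boldsymbol\xi_v^\top r)^2\le(\boldsymbol\xi_v^\top r^{(v)})^2$. Therefore

$$E\{(\boldsymbol\xi_v^\top r)^21_{\mathcal E}\}\le E\big[(\boldsymbol\xi_v^\top r^{(v)})^2\,1\{\|r^{(v)}\|\le C\sqrt n\}\big]\le Cn .$$

Changing the sign of one $\boldsymbol\xi_v$ with $v>N$ preserves the joint law of the scores and responses, and leaves $Q$, $r$ and $\mathcal E$ unchanged. The variables $(\boldsymbol\xi_v^\top r)1_{\mathcal E}$, $v>N$, are thus orthogonal. It follows that

$$E\{(r^\top w'')^21_{\mathcal E}\}\le C\sum_{v>N}(g_v^\top h)^2\to0 .\qquad∎$$

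### S5. Proofs of the main results

**Proofs of Theorems 1–3.** By Lemma S2, $\|r\|^2/n\to\Delta/\tau^2$. Comparing this with the same lemma for $\chi(x)=\min(x^2,M)$, with $M$ large, gives $\max_ir_i^2=o_p(n)$. The $\eta_i$ are independent of $r$, so the Lindeberg theorem, applied conditionally, gives

$$U_n\xrightarrow{d}N(0,\Delta\tau^{-2}\Sigma).$$

The left side of Lemma S5 is convex in $h$. By the convexity lemma (Pollard (1991)), the expansion holds uniformly on compact sets. Convexity and the positive definiteness of $\Sigma$ then give the Bahadur representation and the minimum value:

$$\sqrt n\,\hat\gamma=\frac1\nu\Sigma^{-1}U_n+o_p(1),\qquad\Psi(0)-\Psi(\mathbf Z\hat\gamma)=\frac{U_n^\top\Sigma^{-1}U_n}{2\nu}+o_p(1). \tag{S.14}$$

Since $\tau\nu=q$, the limiting covariance of $\sqrt n\,\hat\gamma$ is $\Delta q^{-2}\Sigma^{-1}$.

In the linear model, $\Delta q^{-2}=2k$. Subtracting $Z_i^\top\gamma_0$ from $Y_i$ subtracts $\gamma_0$ from $\hat\gamma$, so Theorem 1 holds for every $\gamma_0$. In the logistic model, $\Delta q^{-2}=1/(\vartheta qt_*^2)$. Together with Lemma S3, this proves Theorem 2.

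Finally, $\Psi(0)/n\to\Delta/(4k\tau)$ and $n_0/n\to q$. By (S.14),

$$T_0=q\cdot\frac{4k\tau}\Delta\cdot\frac{U_n^\top\Sigma^{-1}U_n}{2\nu}+o_p(1)=2k\,\frac{\tau^2}\Delta\,U_n^\top\Sigma^{-1}U_n+o_p(1). \tag{S.15}$$

This proves Theorem 3. ∎

**Proofs of Theorem 4 and Corollary 1.** Put $\epsilon_i=Y_i-F(A_i)$. Under $H_0$, the log likelihood ratio for $\gamma_0=h/\sqrt n$ equals $n^{-1/2}\sum_i\epsilon_iZ_i^\top h$, minus half its limiting variance, plus $o_p(1)$.

By Lemma S2, $n^{-1}\sum_ir_i\epsilon_i\to E(d\epsilon)/\tau$. Given the curves and responses, the pair $(U_n,\,n^{-1/2}\sum_i\epsilon_i\eta_i)$ is asymptotically normal with a nonrandom covariance. The remaining term $n^{-1/2}\sum_i\epsilon_i(Z_i-\eta_i)$ is a function of the curves and responses, and is asymptotically normal. Hence $U_n$ and the log likelihood ratio are jointly asymptotically normal, with covariance $\Sigma hE(d\epsilon)/\tau$.

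By Le Cam's third lemma, this covariance is the limiting mean of $U_n$ under the alternative. By contiguity, (S.15) still holds there. The noncentrality is therefore $e\,h^\top\Omega_1h$, where

$$e=\frac{\{E(d\epsilon)\}^2}{\Delta\,E\{F'(A)\}}.$$

In the linear model, $E(d\epsilon)=1$ and $\Delta=2k$, which proves (a). In the logistic model, $d=yR/t_*$ and $\epsilon=yF(-yA)$, which proves (4.2).

If $\beta_0=0$, then (4.2) becomes $e=(ER)^2/ER^2=H'(t_*)^2$. By convexity, $e\ge H'(0)^2=1/\pi$. Moreover, $2kt_*H'(t_*)=H(t_*)\le H(0)+t_*H'(t_*)$. Hence $t_*\le H(0)/\{(2k-1)H'(0)\}$, and $e\to1/\pi$ as $k\to\infty$.

For the universal bound, write $t=t_*$ and $M(x)=E(x+G)_+$. The function $M$ is convex, and $M(t)\ge\max\{t,(2\pi)^{-1/2}\}\ge(1+t)/4$. Using $F(a)F(-a)=F'(a)$,

$$E\{RF(-yA)\}=E[F'(A)\{M(t-\mu_tA)+M(t+\mu_tA)\}]\ge\frac{1+t}2\,E\{F'(A)\}.$$

Next, replace $\mu_t$ by $1+t$ in the definition of $R_t$, and use $t+G\le(1+t)\max(G,1)$. By the symmetry of $A$,

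$$ER^2\le(1+t)^2E\{K(A)\},\qquad K(a)=2F(a)\,E\{\max(G,1)-a\}_+^2 .$$

Thus $e\ge E\{F'(A)\}/[4E\{K(A)\}]$. The function $K$ is bounded and integrable. Let $\varsigma$ be the standard deviation of $A$. With universal constants,

$$E\{K(A)\}\le C\min(1,1/\varsigma),\qquad E\{F'(A)\}\ge F'(1)P(|A|\le1)\ge c\min(1,1/\varsigma).$$

Hence $e\ge e_0>0$, which completes (b). Corollary 1 follows from Theorems 3 and 4 and Lemma S4. ∎
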